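# The Exact Price of Data Reuse in Fisher Correctors of AI Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An AI error corrector projects features onto a line and rejects a decision if its score does not exceed the empirical $\Delta$-quantile of the scores of $n$ recorded errors. The dimension-free guarantee for this rule requires a projector that is independent of those errors. We determine what is lost when the projector is a $k$-dimensional Fisher discriminant fitted to the same errors. For $\log n\ll k\ll n/\mathrm{polylog}\,n$, the worst-case probability of rejecting a new error is $\Delta-(\kappa(\Delta)+o(1))\sqrt{k/n}$. The function $\kappa$ is explicit and changes form at $\Delta\approx0.27$ and $\Delta\approx0.73$. The guarantee covers every distribution of finite-precision features, however badly conditioned. An example with well-separated classes and perfectly conditioned covariances attains it.

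## I. Introduction

Correctors are small classifiers that detect the mistakes of a larger system without retraining it [2]. Tyukin et al. [1] showed that a threshold at the empirical $\Delta$-quantile of $n$ error scores rejects a new error with probability at least $\Delta-O(\sqrt{\log n/n})$, in any dimension. Their proof uses the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality and requires an independently chosen projector. Under that hypothesis, order statistics give exact answers [3].

Recorded errors are scarce, however. The experiment in [1] therefore uses them twice, first to fit a Fisher discriminant and then to set its threshold. The authors point out this departure from their theorem. They appeal to the stability of Fisher's discriminant under well-conditioned covariances to limit its effect. How much of the guarantee survives?

Earlier work gives two kinds of answer. Uniform convergence bounds the loss for every linear rule [4], at the order $\sqrt{q\log(1/q)\,k/n}$ for small $q=1-\Delta$ [5]. Uniform DKW inequalities [6] and bounds on tuning bias in conformal prediction [7] also take a supremum over projectors. Precise answers, on the other hand, rely on a model. They are known for Gaussian classes [8], for residuals of correctly specified linear models [9], and for empirical utility maximisation with a fixed smooth law in fixed dimension [10]. To our knowledge, the worst case for Fisher's discriminant has not been determined.

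We determine it, including the leading constant, by proving:

1. a DKW-type inequality for the in-sample Fisher scores, which removes the factor $\sqrt{\log(1/q)}$ that uniform convergence must lose;
2. a matching lower bound, which shows that good conditioning does not improve the leading term at all.

Section II fixes notation and Section III states the problem. Section IV proves the inequality, Section V constructs the matching example, and Section VI concludes.

## II. Notation

We write $(x,y)$ for the Euclidean inner product, $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_p$ for the $L^p$ norm, and $\preceq$ for the semidefinite order. Also $[N]=\{1,\dots,N\}$ and $F^\dagger(q)=\inf\{s:F(s)\ge q\}$. Negative powers of a singular matrix are taken on its range. The letter $C$ denotes absolute constants that may change between occurrences.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $\iota(q)=\varphi(\Phi^{-1}(q))$. Define $\kappa\ge0$ by letting $\kappa^2$ be the least concave majorant of $\iota^2$ on $[0,1]$. Since $(\iota^2)''(q)=2(\Phi^{-1}(q)^2-1)$, the majorant is obtained by drawing a tangent from each endpoint. Let $\zeta_*\approx0.612$ solve $\varphi(\zeta)=2\zeta\Phi(-\zeta)$, and put $p_*=\Phi(-\zeta_*)\approx0.270$. Then

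$$
\kappa(q)=\begin{cases}\iota(q),&p_*\le q\le1-p_*,\\ c_*\sqrt{\min\{q,1-q\}},&\text{otherwise,}\end{cases}
\qquad c_*=\frac{\varphi(\zeta_*)}{\sqrt{p_*}}\approx0.636 .
$$

In particular, $\kappa(q)=\kappa(1-q)$ and $|\kappa(q)-\kappa(q')|\le\sqrt{|q-q'|}$.

## III. Problem Formulation

Fix one output label of the underlying classifier, and condition on the numbers of correct and incorrect training decisions. The feature vectors $X_1,\dots,X_n\in\mathbb R^k$ of the errors are independent, with unknown law $P$. Let $P_n$, $\mu_-$ and $\Sigma_-$ be their empirical law, mean and covariance.

Let $\mu_+$ and $\Sigma_+\succ0$ be the empirical mean and covariance of the correct decisions. These are independent of the errors, so we may regard them as fixed. The same applies to a dimension reduction computed from correct decisions, such as the principal components in [1].

The *Fisher corrector* computes

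$$
w=(\Sigma_++\Sigma_-)^{-1}(\mu_+-\mu_-),\qquad F_n(s)=P_n\{x:(w,x)\le s\},
$$

and rejects $x$ if $(w,x)\le F_n^\dagger(\Delta)$. We normalise $\Sigma_-$ by $n$. Using $n-1$ amounts to rescaling $\Sigma_+$ and $w$. Put $F_P(s)=P\{x:(w,x)\le s\}$. Given the training data, a new error is rejected with probability

$$
\gamma=F_P(F_n^\dagger(\Delta)).
$$

The overall rejection probability is $\mathbb E\gamma$.

We say that $P$ has *resolution* $b\ge1$ if, after some invertible affine change of coordinates, one of the following holds:

- **(a)** $P$ is supported on integer vectors with entries in $[-2^b,2^b]$;
- **(b)** $\mathbb E\|X\|\le2^b$, and $(u,X)$ has a density bounded by $1$ for every unit vector $u$.

Condition (a) puts no restriction on the probabilities. It covers all distributions of features stored in a fixed floating-point format, with $b$ depending only on the format. Condition (b) covers, for instance, all log-concave densities with $b=O(\log 2k)$.

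**Problem 1 (Price of data reuse).** Determine

$$
\mathcal L(\Delta,k,n,b)=\sup\,(\Delta-\mathbb E\gamma),
$$

where the supremum is over all $P$ of resolution $b$, all $\mu_+$, and all $\Sigma_+\succ0$.

## IV. Main Results

### A. Theory

**Theorem 1.** There is an absolute constant $K$ with the following property. Let $P$ have resolution $b$, let $0<\varepsilon\le1$ and $n\ge3$, and suppose that

$$
n\ge Kkb^2(\varepsilon^{-2}\log n)^{18}.\tag{1}
$$

For any $\mu_+$ and $\Sigma_+\succ0$, with probability at least $1-K/n$, all $s\in\mathbb R$ satisfy

$$
|F_n(s)-F_P(s)|\le\big(\kappa(F_n(s))+K\varepsilon\big)\sqrt{\frac kn}+K\sqrt{\frac{\log n}n},\tag{2}
$$

and all $\Delta\in(0,1)$ satisfy

$$
\gamma\ge\Delta-\big(\kappa(\Delta)+K\varepsilon\big)\sqrt{\frac kn}-K\sqrt{\frac{\log n}n}.\tag{3}
$$

Letting $\varepsilon\to0$ slowly and using Theorem 2 of Section V solves Problem 1 to leading order.

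**Corollary 1.** Fix $\Delta\in(0,1)$. If $n\to\infty$, $k/\log n\to\infty$, $b\ge2\log_2n$ and $kb^2\log^{18}n=o(n)$, then

$$
\mathcal L(\Delta,k,n,b)=(\kappa(\Delta)+o(1))\sqrt{k/n}.
$$

The proof of Theorem 1 uses a special feature of Fisher's discriminant: up to a common shift, the score of a point is its least-squares residual. We reveal the sample in decreasing order of predicted residual size. Points with residuals much larger than the threshold then contribute only a martingale. The points that remain relevant have comparable residuals, and on them the problem reduces to a Gaussian one.

*Proof of Theorem 1.* Set

$$
\ell=\log n,\quad \eta=\varepsilon^2/\ell,\quad \sigma=\eta^4,\quad N=n^3,\quad\lambda=n/N,
$$

$$
\tau=\frac{C_0kb}{\eta^2n},\qquad\theta=C_1\sqrt{\tau/\eta^3},\qquad\mathcal E=\varepsilon\sqrt{kn}+\sqrt{n\ell},
$$

where $C_0,C_1$ are large absolute constants. Note that $\ell\le1/\eta$. If $K$ is large enough, (1) makes $\eta$ smaller than any prescribed absolute constant and gives

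$$
16\tau\le\sigma^4,\qquad \lambda,\ \theta,\ \sqrt{(k+\ell)/n}\le\sigma,\qquad4\theta^2\sqrt n\le\sigma\sqrt k.\tag{4}
$$

Draw a population $x_1,\dots,x_N$ independently from $P$, and put $z_a=(x_a^T,1)^T$. Independently, let $\nu_1,\dots,\nu_N$ be independent Bernoulli$(\lambda)$ variables. Given $\sum\nu_a=n$, the points with $\nu_a=1$ form an independent sample from $P$. We impose this condition only at the end. Write

$$
\xi_a=\nu_a-\lambda,\qquad\xi(S)=\sum_{a\in S}\xi_a,\qquad\Sigma_S=\lambda\sum_{a\in S}z_az_a^T.
$$

Call $S\subset[N]$ *regular* if $z_az_a^T\preceq\tau\Sigma_S$ for every $a\in S$. The first lemma adapts the outlier removal of Dunagan and Vempala [11]. It is the only place where resolution is used.

**Lemma 1.** With probability at least $1-2/n$ over the population, every $S\subset[N]$ has a regular subset $S^\circ$ with $|S\setminus S^\circ|\le\eta N$.

*Proof of Lemma 1.* Regularity is affine invariant, so assume (a) or (b). Delete violating points one at a time. Put $G=\sum_{a\in S}z_az_a^T$ for the current set. A violating point has $z_a^TG^{-1}z_a>\lambda\tau$. If its deletion preserves the span, the determinant of $G$ on that span is multiplied by $1-z_a^TG^{-1}z_a\le e^{-\lambda\tau}$.

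In case (a), compute this determinant with the $z_a$ written in a basis of the lattice $\mathbb Z^{k+1}\cap\mathrm{span}\{z_a:a\in S\}$. It is a positive integer. The lattice has covolume at least one, so the determinant is at most $(\operatorname{tr}G)^{k+1}\le e^{Ck(b+\ell)}$. A deletion that reduces the span divides it by the square of a nonzero integer, as one sees by extending a basis of the smaller lattice. There are at most $k+1$ deletions of that kind.

In case (b), the absolute determinant of $k+1$ of the $z_a$ is a product of $k$ distances, each from a point to the affine hull of its predecessors. The density bound gives each distance a conditional moment of order $-1/2$ of at most $3$. By Markov's inequality and a union bound, with probability at least $1-2/n$ all these determinants exceed $e^{-Ck\ell}$ and all $\|x_a\|\le2^bn^4$. Thus $e^{-Ck\ell}\le\det G\le e^{Ck(b+\ell)}$ whenever $|S|\ge k+1$. If only $k+1$ or fewer points remain, delete them all.

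In both cases the number of deletions is at most $k+1+Ck(b+\ell)/(\lambda\tau)$. This is at most $\eta N$ for large $C_0$. $\square$

Fix a population as in Lemma 1 and a choice of the sets $S^\circ$. Call an event *likely* if it fails with probability at most $Cn^{-10}$. We use two standard facts.

First, by Sauer's lemma, the family $\mathcal H$ of all sets $\{a:(\beta,z_a)>s\}$ has at most $e^{Ck\ell}$ members. For any fixed family of at most $|\mathcal H|^2$ sets, each of size at most $3\eta N$, Bernstein's inequality makes it likely that every member $S$ satisfies

$$
|\xi(S)|\le C\big(\sqrt{\eta nk\ell}+k\ell\big)\le C\mathcal E.\tag{5}
$$

Second, let $u_a\in\mathbb R^d$ satisfy $\lambda\sum u_au_a^T\preceq I$ and $\|u_a\|^2\le\tau'$. The matrix Bernstein inequality [12] gives, for any Bernoulli parameter $\lambda$ and $0<x\le1$,

$$
\Pr\Big(\Big\|\sum\xi_au_au_a^T\Big\|>x\Big)\le2d\,e^{-x^2/(3\tau')}.\tag{6}
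$$

The next lemma says that unrevealed scores are predictable relative to the largest of them.

**Lemma 2.** Fix $U\subset[N]$, $v\in\mathbb R^{k+1}$ and $B\succ0$. Suppose that $\Sigma_U\preceq(2/\eta)B$ and $z_a^TB^{-1}z_a\le2\tau/\eta$ on $U$. Put

$$
A=B+\sum_{a\in U}\nu_az_az_a^T,\qquad r(a)=(A^{-1}v,z_a),\qquad\rho=\max_{a\in U}|\mathbb Er(a)|.
$$

Then it is likely that $Z:=\max_{a\in U}|r(a)-\mathbb Er(a)|\le\theta\rho$.

*Proof of Lemma 2.* For a function $f$ of independent variables, let $f^{(a)}$ be its value after resampling variable $a$, and let $\mathbb E'$ average over the resampling. By [13, Theorem 2], for $p\ge2$,

$$
\|f-\mathbb Ef\|_p\le C\sqrt p\,\Big\|\Big(\sum_a\mathbb E'(f-f^{(a)})^2\Big)^{1/2}\Big\|_p .
$$

Take $f=r(c)$ with $c\in U$. Changing $\nu_a$ by $\delta\in\{0,\pm1\}$ changes $f$ by

$$
-\frac{\delta\,(z_c^TA^{-1}z_a)\,r(a)}{1+\delta z_a^TA^{-1}z_a}.
$$

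The denominator is at least $1/2$, and $\mathbb E'\delta^2\le\nu_a+\lambda$. Hence the sum of squares is at most

$$
4(\rho+Z)^2\,z_c^TA^{-1}(A+\Sigma_U)A^{-1}z_c\le24(\rho+Z)^2\tau/\eta^2 .
$$

Take $p=10\ell$. Maximising over $c$ costs a factor $N^{1/p}\le2$. For large $C_1$ we get $\|Z\|_p\le(\theta/6)(\rho+\|Z\|_p)$, so $\|Z\|_p\le\theta\rho/3$. Markov's inequality finishes the proof. $\square$

The Gaussian comparison rests on a pointwise density bound.

**Lemma 3.** Let $V\subset[N]$. Let nonzero vectors $u_a\in\mathbb R^d$, $a\in V$, satisfy $\lambda\sum u_au_a^T=I$ and $\|u_a\|\le\sigma^2$. With $W$ an independent standard Gaussian vector, put

$$
g=\sum\xi_au_a,\qquad Y=g+\sigma W,\qquad m_S=\lambda\sum_{a\in S\cap V}u_a .
$$

Let $\mathcal G$ be the event $\sum\nu_au_au_a^T\preceq(1+\sigma)I$. For $S\subset V$, $|t|\le\sigma$ and measurable $h\ge0$,

$$
\mathbb E\big[\mathbf 1_{\mathcal G}\,h(Y)\,e^{t(\xi(S)-(Y,m_S))}\big]\le e^{2t^2n}\,\mathbb E\big[h(W)\,e^{C\sigma(d+\|W\|^2)}\big].\tag{7}
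$$

*Proof of Lemma 3.* Note that $\|m_S\|\le\sqrt{\lambda|S|}\le\sqrt n$ by Cauchy–Schwarz. Let $\varphi_\sigma$ be the density of $\sigma W$. It suffices to show, for each $y$, that

$$
\mathbb E\big[\mathbf 1_{\mathcal G}e^{t\xi(S)}\varphi_\sigma(y-g)\big]\le(2\pi)^{-d/2}e^{-\|y\|^2/2+t(y,m_S)+2t^2n+C\sigma(d+\|y\|^2)}.\tag{8}
$$

Put $s_a=(y,u_a)$, $t_a=t\mathbf 1_S(a)$ and $\psi_a=s_a-s_a^2/6+t_a$. Then $\lambda\sum s_a^2=\|y\|^2$, and

$$
\varphi_\sigma(y-g)=\varphi_\sigma(y-\sigma^2y-g)\,e^{(y,g)-(1-\sigma^2/2)\|y\|^2}.
$$

On $\mathcal G$,

$$
(y,g)+t\xi(S)\le\sum\nu_a\psi_a-\lambda\sum(s_a+t_a)+(1+\sigma)\|y\|^2/6 .
$$

Tilt the law of $\nu$ by $e^{\sum\nu_a\psi_a}$, and let $M$ be the maximum of the density of $Y$ under the tilted law. The left side of (8) is at most

$$
M\exp\Big(-\big(\tfrac56-\sigma\big)\|y\|^2+\lambda\sum(e^{\psi_a}-1-s_a-t_a)\Big).\tag{9}
$$

We use Delyon's inequality $e^{s-s^2/6}\le1+s+s^2/3$ [14]. It holds because the logarithm of the right side divided by the left has derivative $s^3/(9+9s+3s^2)$. It gives

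$$
\begin{aligned}
\lambda\sum(e^{\psi_a}-1-s_a-t_a)&\le(e^t-1-t)n+(e^t-1)(y,m_S)+e^{|t|}\|y\|^2/3\\
&\le2t^2n+t(y,m_S)+\big(\tfrac13+C\sigma\big)\|y\|^2 .
\end{aligned}\tag{10}
$$

To bound $M$, we combine Fourier inversion with the Brascamp–Lieb inequality, as in [16]. The tilted $\nu_a$ are independent Bernoulli variables. Write their variances as $\lambda\chi_a$. If $|s_a|\le\sigma$, then $\chi_a\ge1-C\sigma$. The characteristic function of $\nu_a$ at $x$ has modulus at most $e^{-\lambda\chi_a(1-\cos x)}$. Put $c_a=\lambda\|u_a\|^2$, $\hat u_a=u_a/\|u_a\|$ and

$$
f_a(x)=\exp\Big(-\chi_a\frac{1-\cos(\|u_a\|x)}{\|u_a\|^2}-\frac{\sigma^2x^2}2\Big).
$$

Then

$$
M\le(2\pi)^{-d}\int_{\mathbb R^d}\prod f_a((\omega,\hat u_a))^{c_a}\,d\omega\le(2\pi)^{-d}\prod\Big(\int_{\mathbb R}f_a\Big)^{c_a}.
$$

The second step is Ball's form of the inequality [15]. It is valid for nonnegative $f_a$ and unit vectors with $\sum c_a\hat u_a\hat u_a^T=I$.

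Always $\int f_a\le\sqrt{2\pi}/\sigma$. If $|s_a|\le\sigma$, then $f_a(x)\le e^{-(1-C\sigma)x^2/2}$ for $|x|\le\sigma^{-3/2}$, and the remaining $x$ contribute at most $C\sigma^{-1}e^{-1/(2\sigma)}$. So for these indices $\int f_a\le\sqrt{2\pi}(1+C\sigma)$. The other indices have total weight

$$
\sum_{|s_a|>\sigma}c_a\le\sigma^2\lambda\sum s_a^2=\sigma^2\|y\|^2 .
$$

As $\sum c_a=d$, we obtain $M\le(2\pi)^{-d/2}e^{C\sigma(d+\|y\|^2)}$. With (9) and (10), this proves (8). $\square$

We can now treat a set of points with comparable scores.

**Lemma 4.** Fix a regular set $V$, a matrix $B\succ0$, vectors $v,\bar\beta$ and $\rho>0$. Suppose that $\rho/4\le(\bar\beta,z_a)\le\rho$ on $V$, and put $\beta=(B+\sum_{a\in V}\nu_az_az_a^T)^{-1}v$. The following implication is likely. If $|(\beta-\bar\beta,z_a)|\le\theta\rho$ on $V$, then every set $H=\{a\in[N]:(\beta,z_a)>s\}$, $s\in\mathbb R$, satisfies

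$$
|\xi(H\cap V)|\le\kappa(|H|/N)\sqrt{kn}+C\mathcal E .
$$

*Proof of Lemma 4.* Assume $V\ne\emptyset$ and scale so that $\rho=1$.

*Step 1: linearisation.* Identify the span of $\{z_a:a\in V\}$ with $\mathbb R^d$, where $d\le k+1$. Put

$$
\Gamma=\lambda\sum_{a\in V}(\bar\beta,z_a)^2z_az_a^T,\qquad u_a=(\bar\beta,z_a)\Gamma^{-1/2}z_a,\qquad D=\sum_{a\in V}\xi_az_az_a^T .
$$

Since $\Gamma\succeq\Sigma_V/16$, we have $\|u_a\|^2\le16\tau$, and Lemma 3 applies. By (6), both $\mathcal G$ and $\|\Sigma_V^{-1/2}D\Sigma_V^{-1/2}\|\le\theta$ are likely.

Define the nonrandom affine map $\beta(y)=(B+\Sigma_V)^{-1}(v-\Gamma^{1/2}y)$. Then $\beta=\beta(\hat y)$, where

$$
\hat y=\Gamma^{-1/2}D\beta=g+\Gamma^{-1/2}D(\beta-\bar\beta).
$$

Under the premise of the implication, $\|\hat y-g\|\le4\theta^2\sqrt n\le\sigma\sqrt k$. It is also likely that $\|W\|\le C\sqrt{k+\ell}$. Hence we may assume

$$
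\|\hat y-Y\|\le r_0:=C\sigma\sqrt{k+\ell}.\tag{11}
$$

By (7) with $t=0$ and $h(y)=e^{\|y\|^2/8}$, it is likely that $Y$ lies in the ball $\mathcal B=\{y:\|y\|^2\le C(k+\ell)\}$. On $\mathcal B$, the exponential weight inside the right-hand expectation of (7) is at most $e^{C(\eta k+\ell)}$.

*Step 2: few decisions are compatible with $Y$.* Fix $Q\subset[N]$, with $|Q|\le Ck\ell/\eta$, that meets every symmetric difference of members of $\mathcal H$ of size greater than $\eta N$. A random choice works by a union bound. Let $\mathcal T(y)$ be the family of traces on $Q$ of the sets

$$
\{a:(\beta(y'),z_a)>s\},\qquad\|y'-y\|\le r_0,\quad s\in\mathbb R .
$$

By Pajor's lemma [17], a finite set family has no more members than it has shattered sets. Suppose that $\mathcal T(y)$ shatters a nonempty $T\subset Q$, and consider the affine map

$$
(y',s)\mapsto\big((\beta(y'),z_a)-s\big)_{a\in T}.
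$$

The image of $\{\|y'-y\|\le r_0\}\times\mathbb R$ is convex. It meets every open orthant, because $s$ can be increased slightly. It therefore contains a neighbourhood of zero. So the map is onto and vanishes at some admissible $(y',s)$. Projecting its zero set, we see that $y$ is within $r_0$ of an affine subspace that depends only on $T$ and has codimension at least $|T|-1$.

For an affine subspace of codimension $j$ and any $\delta>0$, the distance from $W$ satisfies $\mathbb Ee^{-\mathrm{dist}^2/(2\delta^2)}\le\delta^j$. Taking $\delta=\eta^3$, applying Markov's inequality and summing over $T$ gives

$$
\mathbb E|\mathcal T(W)|\le\delta^{-1}e^{r_0^2/(2\delta^2)}(1+\delta)^{|Q|}\le e^{C(\eta k+\ell)}.\tag{12}
$$

For each trace of $\mathcal H$ on $Q$, fix a representative $H'\in\mathcal H$. Apply (7) with $S=H'\cap V$, with $t=\pm\sqrt{(\eta k+\ell)/n}$, and with $h$ the indicator of $\{y\in\mathcal B:H'\cap Q\in\mathcal T(y)\}$. Sum over representatives using (12). By Markov's inequality, it is likely that every representative with trace in $\mathcal T(Y)$ satisfies

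$$
|\xi(H'\cap V)-(Y,m_{H'})|\le C\sqrt{n(\eta k+\ell)}\le C\mathcal E .
$$

By (11), each $H$ in the lemma has such a representative, and $|H\triangle H'|\le\eta N$. Apply (5) to the sets $(H_1\setminus H_2)\cap V$ of size at most $\eta N$, with $H_1,H_2\in\mathcal H$. Since $\|m_H-m_{H'}\|\le2\sqrt{\eta n}$ and $Y\in\mathcal B$, we obtain

$$
|\xi(H\cap V)-(Y,m_H)|\le C\mathcal E.\tag{13}
$$

*Step 3: the constant.* For $q\in\{0,1/N,\dots,1\}$, put $L_q(y)=\max(y,m_S)$, the maximum being over $S\subset[N]$ with $|S|=qN$. Let $q_a$ be the probability that $a$ belongs to the maximiser for $y=W$, with ties broken by a fixed rule. The average of $q_a$ over $[N]$ is $q$. The integral of a standard normal variable over an event of probability $q_a$ is at most $\iota(q_a)$. Cauchy–Schwarz and the concavity of $\kappa^2$ give

$$
\mathbb EL_q(W)\le\lambda\sum_{a\in V}\|u_a\|\iota(q_a)\le\sqrt d\,\Big(\lambda\sum_{a\in[N]}\iota(q_a)^2\Big)^{1/2}\le\kappa(q)\sqrt{dn}.\tag{14}
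$$

The function $L_q$ is $\sqrt n$-Lipschitz, so $L_q(W)$ exceeds its mean by $x$ with probability at most $e^{-x^2/(2n)}$. Transfer this bound to $Y$ on $\mathcal B$, using (7) with $t=0$. It is then likely that $L_q(\pm Y)\le\kappa(q)\sqrt{kn}+C\mathcal E$ for all $q$. Together with (13), this proves the lemma. $\square$

*Proof of Theorem 1 continued.* Put $B_0=\mathrm{diag}(n\Sigma_+,0)$. For an arbitrary fixed $v$, define

$$
\beta=\Big(B_0+\sum_{a\in[N]}\nu_az_az_a^T\Big)^{-1}v,\qquad r(a)=(\beta,z_a),\qquad H_s=\{a:r(a)>s\}.
$$

The inverse exists as soon as some $\nu_a=1$. We claim that, with probability at least $1-Cn^{-7}$,

$$
|\xi(H_s)|\le\kappa(|H_s|/N)\sqrt{kn}+C\mathcal E\qquad\text{for all }s>0.\tag{15}
$$

Let $U_0=[N]^\circ$. Mark each index independently with probability $\eta$. Let $J$ consist of the marked indices and those outside $U_0$. It is likely that $|J|\le3\eta N$. Since $J$ is independent of $\nu$, (5) makes it likely that $|\xi(H\cap J)|\le C\mathcal E$ for all $H\in\mathcal H$. By (6), with Bernoulli parameter $\eta\lambda$, $\tau'=\tau/\eta$ and $x=1/2$, it is also likely that

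$$
\sum_{a\in J}\nu_az_az_a^T\succeq(\eta/2)\Sigma_{U_0}.\tag{16}
$$

Condition on the marks and on $(\nu_a)_{a\in J}$, and assume these three events.

Now reveal the other variables one at a time, starting from $U_1=[N]\setminus J$. At stage $j$, let $U_j$ be the unrevealed set and $\mathcal F_j$ the information revealed so far. Put

$$
\beta_j=\mathbb E[\beta\mid\mathcal F_j],\qquad r_j(a)=(\beta_j,z_a),\qquad\rho_j=\max_{a\in U_j}|r_j(a)|,
$$

with $\rho_j=0$ when $U_j$ is empty. Reveal next an index $a_j$ attaining the maximum. Also put $V_j=\{a\in U_j:r_j(a)>\rho_j/4\}$. Given $\mathcal F_j$, the unrevealed variables are still independent Bernoulli$(\lambda)$.

A union bound over at most $N+1$ stages shows that the following hold for all $j$, with probability at least $1-Cn^{-7}$.

1. On $U_j$ we have $|r-r_j|\le\theta\rho_j$. This is Lemma 2, whose hypotheses follow from (16) and the regularity of $U_0$.
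2. For all $H\in\mathcal H$ we have $|\xi(H\cap(V_j\setminus V_j^\circ))|\le C\mathcal E$. This is (5), applied given $\mathcal F_j$.
3. For all $s$ we have $|\xi(H_s\cap V_j^\circ)|\le\kappa(|H_s|/N)\sqrt{kn}+C\mathcal E$. This is Lemma 4 with $\bar\beta=\beta_j$, applied given $\mathcal F_j$ and all variables outside $V_j^\circ$. Item 1 supplies its premise.
4. The martingale $M_j=\sum_{i<j}\xi_{a_i}\mathbf 1\{r_i(a_i)>0\}$ satisfies $|M_j|\le C\sqrt{n\ell}$. This is the maximal inequality for the supermartingales $e^{tM_j-t^2\lambda(j-1)}$ with $t=\pm\sqrt{\ell/n}$.

Given $s>0$, take the first $j$ with $\rho_j\le2s$. For $i<j$ we have $|r_i(a_i)|=\rho_i>2s$. By item 1, $a_i\in H_s$ exactly when $r_i(a_i)>0$. For $a\in H_s\cap U_j$, item 1 gives $r_j(a)>s-\theta\rho_j\ge\rho_j/4$, so $a\in V_j$. Therefore

$$
\xi(H_s)=\xi(H_s\cap J)+M_j+\xi(H_s\cap(V_j\setminus V_j^\circ))+\xi(H_s\cap V_j^\circ),
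$$

and (15) follows.

Finally, take $v=n(\mu_+^T,1)^T$, apply (15) to both $v$ and $-v$, and condition on $\sum\nu_a=n$. This value is the binomial mode, so it has probability at least $1/(N+1)$. The conditional failure probability is thus at most $Cn^{-4}$. Block elimination shows that now

$$
r(a)=1+(w,x_a-\mu_-).
$$

Every set $S=\{a:(w,x_a)\le s\}$ is either the complement of $\{r>s'\}$ or equal to $\{-r>s'\}$, for some $s'>0$. Since $\xi([N])=0$ and $\kappa$ is symmetric, $q=|S|/N$ satisfies

$$
|F_n(s)-q|=|\xi(S)|/n\le\kappa(q)\sqrt{k/n}+C\mathcal E/n .
$$

By (4) the right side is at most $C\varepsilon^2$, so $\kappa(q)\le\kappa(F_n(s))+C\varepsilon$. The Vapnik–Chervonenkis inequality for the population gives $|q-F_P(s)|\le C\sqrt{k\ell/N}\le C/\sqrt n$, uniformly over half-spaces, with probability at least $1-1/n$. This proves (2).

For (3), take $s=F_n^\dagger(\Delta)$ and $x=F_n(s)-\Delta\ge0$. Then use $\kappa(\Delta+x)\le\kappa(\Delta)+\sqrt x$ and $x-\sqrt{xk/n}\ge-k/(4n)\ge-\varepsilon\sqrt{k/n}$. $\square$

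### B. Discussion

*1) Comparison with uniform convergence.* Theorem 1 fails for general linear projectors. Let $k$ be even, and let $P$ be uniform on the vertices of $k/2$ centred regular $L$-gons in orthogonal planes, rounded to a fine grid. Some half-space contains exactly the least frequent vertex of each polygon. Its probability is $q=1/L$. By the central limit theorem, its expected empirical deficit as $n\to\infty$ is asymptotic to $\sqrt{k/(2Ln)}$ times the expected maximum of $L$ independent standard normal variables. For large $L$ this is about $\sqrt{q\log(1/q)\,k/n}$. The leading term for Fisher's discriminant is only $c_*\sqrt{qk/n}$.

*2) The transition at 27%.* The number $p_*$ maximises $\iota(q)^2/q$. It is the constant in Kelley's rule for choosing extreme groups in test validation [19]. Here it enters through (14). When the corrector is meant to accept fewer than 27% of errors, the worst distribution concentrates its variability in a subpopulation of which 27% is accepted.

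*3) Accepting correct decisions.* Exchanging the two classes only changes the sign of $w$. So (2) also controls the probability of accepting a correct decision, with $n$ replaced by the number of correct examples. This use requires $\Sigma_-\succ0$ and a feature map that was not fitted to those examples.

*4) Scope.* Condition (1) has not been optimised, and the theorem gives no numerical certificate at the sample sizes in [1]. We have not removed the resolution hypothesis, although $b$ does not enter the bounds (2) and (3). The regime of $k$ proportional to $n$ is not covered.

## V. Example: A Well-Conditioned Corrector That Attains the Bound

### A. Data

Fix $\Delta\in(0,1)$ and $R>0$, and choose

$$
(p,\zeta)=\begin{cases}(\Delta/p_*,\,-\zeta_*),&\Delta<p_*,\\(1,\,\Phi^{-1}(\Delta)),&p_*\le\Delta\le1-p_*,\\((1-\Delta)/p_*,\,\zeta_*),&\Delta>1-p_*.\end{cases}
$$

Then $\sqrt p\,\varphi(\zeta)=\kappa(\Delta)$. The distribution function of the mixture $p\,\mathcal N(0,1)+(1-p)\delta_0$ equals $\Delta$ at $\zeta$, and is continuous and strictly increasing near $\zeta$.

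Write $x=(x^1,x')\in\mathbb R\times\mathbb R^{k-1}$. Let $G,\tilde G$ be independent standard Gaussian vectors, and put $p_k=pk/(k+1)$. Errors have the law $P$ of $X=X^\circ+\tilde G/n$, where

$$
X^\circ=\begin{cases}(0,G')&\text{with probability }p_k,\\(\sqrt k\,G^1,0)&\text{with probability }p_k/k,\\0&\text{with probability }1-p.\end{cases}
$$

The covariance of $X$ is $\bar pI$, with $\bar p=p_k+n^{-2}$. For $k<n$, the vector $nX$ satisfies (b) with $b=2\log_2n$. Correct decisions have law $\mathcal N(Re_1,I)$, and $\mu_+,\Sigma_+$ are computed from $n_+$ of them.

### B. Results and discussion

**Theorem 2.** Let $k\to\infty$, $k/n\to0$ and $n_+/n\to\infty$. For these data, the condition numbers of $\Sigma_+$ and $\Sigma_-$ tend to one in probability. The probability of accepting a new correct decision tends to $\Phi(R)$. Nevertheless,

$$
\mathbb E\gamma\le\Delta-(\kappa(\Delta)-o(1))\sqrt{k/n}.
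$$

*Proof of Theorem 2.* Put $\omega=\sqrt{\bar pk/n}$ and $\Lambda=n^{-1}\sum X_i^\circ X_i^{\circ T}$. The matrix $\Lambda$ is block diagonal. Its first entry has mean $p_k$ and variance at most $3k/n$. Given the mixture labels, its second block is a scaled Wishart matrix with $(p+o_P(1))n$ degrees of freedom. Hence $\|\Lambda-pI\|=o_P(1)$.

Given the labels, $\mu_-'$ is spherical Gaussian, so $\|\mu_-'\|/\omega\to1$ in probability. Also $\|\mu_-\|=O_P(\omega)$. The standard norm bounds for Gaussian matrices give

$$
\|\Sigma_--\Lambda\|=O_P(n^{-1}+\omega^2),\qquad\|\Sigma_+-I\|+\|\mu_+-Re_1\|=O_P(\sqrt{k/n_+}).
$$

Both errors are $o_P(\omega)$, and the claim about condition numbers follows. Moreover $w=(I+\Lambda)^{-1}(Re_1-\mu_-)+o_P(\omega)$ in norm. The block structure gives

$$
(1+p)w^1=R+o_P(1),\qquad(1+p)w'=-\mu_-'+o_P(\omega).\tag{17}
$$

A new error $X$ has scalar covariance and satisfies $X^1=O_P(1/n)$. Hence

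$$
(1+p)(w,X)/\omega=-(\mu_-',X')/\omega+o_P(1).
$$

Given the training data, the law of this variable converges weakly, in probability, to $p\,\mathcal N(0,1)+(1-p)\delta_0$. Uniform convergence over half-spaces now yields $(1+p)F_n^\dagger(\Delta)/\omega\to\zeta$ in probability. In particular the threshold tends to zero, and (17) gives the acceptance probability $\Phi(R)$.

Let $\hat H$ be the rejection half-space, and put $H^*=\{x:-(\mu_-',x')\le\zeta\omega\}$. The preceding limits show that $P(\hat H\triangle H^*)\to0$ in probability. We use two standard VC estimates [18, Chapter 13]. Over half-spaces,

$$
\mathbb E\sup_H|(P_n-P)(H)|^2\le Ck/n .
$$

Over differences $S$ of two half-spaces, for fixed $\delta\in(0,1)$ and sufficiently large $n/k$,

$$
\mathbb E\sup_{P(S)\le\delta}|(P_n-P)(S)|\le C\sqrt{\delta\log(2/\delta)\,k/n}.
$$

Use the second estimate when $P(\hat H\triangle H^*)\le\delta$, and the first with Cauchy–Schwarz otherwise. Letting $\delta\to0$ after $n\to\infty$ gives

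$$
\mathbb E(P_n-P)(\hat H)=\mathbb E(P_n-P)(H^*)+o(\sqrt{k/n}).\tag{18}
$$

Put $L=\|X_1'\|$. The training point $X_1$ belongs to $H^*$ exactly when

$$
-\frac1{\sqrt{n\bar p}}\sum_{i=2}^n\frac{(X_i',X_1')}L\le\frac{\zeta\sqrt k}L+\frac L{\sqrt{n\bar p}}.
$$

For a new point, the sum has $n$ terms and the last term on the right is absent. Given $X_1'$, the summands are independent and centred, with variance $\bar p$ and bounded third absolute moment. The Berry–Esseen theorem gives

$$
\mathbb E(P_n-P)(H^*)=\mathbb E\Big[\Phi\Big(\frac{\zeta\sqrt k}L+\frac L{\sqrt{n\bar p}}\Big)-\Phi\Big(\frac{\zeta\sqrt k}L\Big)\Big]+O(n^{-1/2}).
$$

The integrand is nonnegative. On the first mixture component, which has probability $p+o(1)$, we have $L/\sqrt k\to1$ in probability. As $k\to\infty$, the right side is therefore at least $(\sqrt p\,\varphi(\zeta)-o(1))\sqrt{k/n}$.

Finally, a Gaussian sample mean is independent of the sample covariance, so $w$ has a density given $\Sigma_+$ and the errors. The training scores are thus almost surely distinct, and $P_n(\hat H)\le\Delta+1/n$. Since $\gamma=P(\hat H)$, (18) completes the proof. $\square$

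The corrector in this example is useful, since $\Phi(R)$ can be made arbitrarily close to one. Its direction also converges. But most errors lie close to a hyperplane orthogonal to the limiting direction, so their order is decided by the small part of $w$ that was fitted to noise. Once $k/\log n\to\infty$, the resulting loss exceeds the whole slack allowed in [1]. The independence hypothesis of that paper's theorem therefore cannot be replaced by a bound on condition numbers.

## VI. Conclusion

In the regime of Corollary 1, fitting and thresholding a Fisher corrector on the same errors costs $(\kappa(\Delta)+o(1))\sqrt{k/n}$ in worst-case rejection probability. For $\Delta\ge0.73$, which includes all five levels used in [1], the leading term is approximately

$$
0.636\sqrt{(1-\Delta)\,k/n}.
$$

Badly conditioned features cannot increase this term, and perfectly conditioned features already attain it. The dimension retained before fitting the discriminant therefore has to enter the corrector's guarantee.
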